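# On the Convergence of GANs with Neural Critics: A Parametric Penalty Makes the Generator Independent of the Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mroueh and Nguyen penalize the critic of an MMD GAN by the squared gradient that it sends to the generator's parameters. Their convergence theorem needs a fixed kernel and a hypothesis along the trajectory, and they left the neural case open. We prove global convergence with neural critics, for wide generators and positive analytic target densities on a sphere. We construct a path of generators along which the generated law is exactly $e^{-t/\alpha}\nu+(1-e^{-t/\alpha})p$, where $\nu$ is the initial law, $p$ the target and $\alpha$ the penalty weight. Our main theorem says that gradient descent follows this path for every sequence of nearly optimal critics from any sufficiently rich class with a common analytic bound. The class may be nonconvex, and its features may change arbitrarily during training. Even the learned map from noise to data is therefore independent of the critic. We deduce that simultaneous minibatch descent-ascent with a learned kernel reaches accuracy $\varepsilon$ with polynomially many steps, neurons and samples. Finally, we show that the main theorem fails without the penalty and without the analytic bound.

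## 1 Introduction

The original convergence argument for GANs [16] assumes that the critic is optimal and that the generated distribution can be moved freely. In practice the critic is an approximately trained network, and the distribution moves through the generator's parameters. The loss is nonconvex in these parameters even when the generator is linear in them. For diffusion models, a small error in an arbitrary score network implies a guarantee on the samples [8]. We seek a theorem of this kind for gradient training of GANs.

Mroueh and Nguyen [25] let the critic $f$ maximize

$$\int f\,dp-\int f\,dq_\theta-\frac{\alpha}{2}\Big\|\nabla_\theta\int f\,dq_\theta\Big\|^2, \tag{1}$$

where $q_\theta$ is the generated law. Their theory takes $f$ in a fixed reproducing kernel Hilbert space (RKHS), adds a ridge term, and assumes an angle condition at every iterate. In their experiments a learned kernel produces trajectories much like those of a fixed one. They suggested a neural tangent kernel regime as a possible cause, and left the min-max dynamics with neural critics for future work. We show that the penalty alone can produce this agreement.

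Our contributions are the following.

- In Section 3 we prove that the dynamics driven by the unconstrained maximizer of (1) has a global solution. It converges exponentially fast to an analytic transport map $\Phi_1$.
- In Section 4 we prove that all nearly optimal critics with a common analytic bound drive the generator to this same map. Spectrally normalized networks with the usual smooth activations satisfy the bound. So do arbitrary bounded networks under Cauchy instance noise.
- In Section 5 we remove the optimality assumption for a learned-kernel MMD GAN. All layers of the critic are trained, from any initialization, with one ascent step per generator step.
- In Section 6 we show that for $\alpha=0$, adding one function to the critic can collapse the generator to a point. We also show that bounds on finitely many derivatives cannot replace the analytic bound.
- Section 7 discusses earlier work.

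Our generator is linear in its trained parameters and starts at the identity. The target need not be close to the initial law. Constants and exponents depend on the target and the dimension. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, $d\ge1$, and let $\nu$ be its uniform law. We write $h_j$ for the component of a function $h$ in the spherical harmonics of degree $j$.

**Target.** Throughout, $p$ has a strictly positive, real analytic density with respect to $\nu$, also denoted by $p$.

This covers every positive analytic density on the closed unit ball of $\mathbb R^{d-1}$, such as a truncated Gaussian mixture. Indeed, padding a sample $x$ to $(x,\sqrt{1-|x|^2}\,\omega)$, with $\omega$ uniform on the circle, gives a law on $\mathbb S$ whose density is proportional to the original one. An arbitrary law on $\mathbb S$ is covered after adding arbitrarily small von Mises–Fisher noise to the data.

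**Generator.** Our model is the network

$$G_\theta(z)=z+\frac1{\sqrt N}\sum_{i=1}^N\theta_i\,\sigma_i(z),\qquad \sigma_i(z)=(\omega_i\cdot z+b_i)_+,\qquad \theta_i\in\mathbb R^{d+1}. \tag{2}$$

The weights $\omega_i\sim\nu$ and $b_i\sim\mathrm{Unif}[-1,1]$ are independent and frozen. The output is not constrained to lie on $\mathbb S$. The tangent kernel is $\Gamma_N(z,z')=\frac1N\sum_i\sigma_i(z)\sigma_i(z')$, with mean $\Gamma$. Write $\Gamma[V]=\int\Gamma(\cdot,z)V(z)\,\nu(dz)$, and let $\lambda_j$ be the eigenvalue of this operator in degree $j$.

**Proposition 1.** *The kernel $\Gamma$ depends only on $z\cdot z'$, and*

$$\lambda_j\asymp(1+j)^{-2s}\quad\text{for some } s>d/2+1, \tag{3}$$

*namely $s=(d+3)/2$.*

Outside Section 5 we work at infinite width, and $\Gamma$ may be any kernel with these two properties. A generator is then an element of

$$\Theta=H^s(\mathbb S;\mathbb R^{d+1})\subset C^1,\qquad \|h\|_\Theta^2=\sum_j\lambda_j^{-1}\|h_j\|_{L^2}^2 .$$

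The gradient of $G\mapsto\int f\circ G\,d\nu$ in $\Theta$ is $L_Gf=\Gamma[\nabla f\circ G]$. The objective (1) becomes

$$\mathcal E_G(f)=\int f\,dp-\int f\circ G\,d\nu-\frac\alpha2\|L_Gf\|_\Theta^2 .$$

We take $\alpha>0$ except in Proposition 9.

**Critics.** Let $\mathcal A(\rho,M)$ be the set of functions $f:\mathbb R^{d+1}\to\mathbb R$ that extend holomorphically to the strip $|\mathrm{Im}\,x|<\rho$, with $|\nabla f|\le M$ there. This is a complex form of the Lipschitz constraint. Both spectral normalization [23] and instance noise [31] enforce it. Let $P_\kappa$ be the Cauchy density on $\mathbb R^{d+1}$, whose Fourier transform is $e^{-\kappa|\xi|}$.

**Proposition 2.**

*i) Let the activation be real on $\mathbb R$ and holomorphic on $|\mathrm{Im}\,x|<1$, with derivative bounded there by $B\ge1$. Examples are tanh, softplus, SiLU and GELU. Every network with $D$ affine layers of operator norm at most $B$ lies in $\mathcal A(B^{-2D},B^{2D})$, whatever its widths and biases.*

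*ii) If $g$ is measurable and $|g|\le B$, then $g*P_\kappa\in\mathcal A(\kappa/2,C_\kappa B)$.*

## 3 The Ideal Flow

The unconstrained maximizer of (1) is the choice that [25] regards as ideal, but sets aside because it may not exist. In our setting it exists for all time along a trajectory that converges to the target.

**Theorem 3 (Ideal Flow).** *There are diffeomorphisms $\Phi_r$ of $\mathbb S$, jointly analytic in $(r,z)\in[0,1]\times\mathbb S$, and functions $\varphi_r$ on $\mathbb R^{d+1}$, such that*

$$\Phi_0=\mathrm{id},\qquad (\Phi_r)_\#\nu=p_r:=(1-r)\nu+rp,\qquad \partial_r\Phi_r=L_{\Phi_r}\varphi_r .$$

*For some $\rho_0,M_0>0$, every $\varphi_r$ is holomorphic on the strip of half-width $\rho_0$, and*

$$|\varphi_r(x+iy)|\le M_0e^{-|x|^2/2}\qquad(|y|<\rho_0). \tag{4}$$

Define the *ideal generator* and the *ideal critic* by

$$\bar G_t=\Phi_{1-e^{-t/\alpha}},\qquad f_t^*=\alpha^{-1}e^{-t/\alpha}\,\varphi_{1-e^{-t/\alpha}} .$$

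Then $\partial_t\bar G_t=L_{\bar G_t}f_t^*$ and $\|\bar G_t-\Phi_1\|_\Theta\le Ce^{-t/\alpha}$. Differentiating $\int\psi\circ\bar G_t\,d\nu$ in $t$ gives, for every smooth $\psi$,

$$\alpha\,\langle L_{\bar G_t}\psi,L_{\bar G_t}f_t^*\rangle_\Theta=\int\psi\,dp-\int\psi\circ\bar G_t\,d\nu . \tag{5}$$

Hence $f_t^*$ maximizes $\mathcal E_{\bar G_t}$ over all smooth functions. The construction of $\Phi_1$ uses only $p$ and $\Gamma$.

## 4 All Nearly Optimal Critics Train the Same Generator

Consider gradient descent driven by arbitrary critics $f_\ell$:

$$G_0=\mathrm{id},\qquad G_{\ell+1}=G_\ell+\tau L_{G_\ell}f_\ell . \tag{6}$$

We measure the quality of a critic by its *deficit*

$$\epsilon_\ell=\big[\mathcal E_{G_\ell}(f^*_{\ell\tau})-\mathcal E_{G_\ell}(f_\ell)\big]_+ .$$

Call a class $\mathcal F$ *$\epsilon$-rich* if $\sup_{f\in\mathcal F}\mathcal E_G(f)\ge\mathcal E_G(f_t^*)-\epsilon$ for all $G\in\Theta$ and $t\ge0$. In such a class, the deficit is at most $\epsilon$ plus the critic's optimization error.

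**Theorem 4 (Independence of the Critic).** *For all $\rho,M>0$ there are $C,c>0$, depending only on $p,\Gamma,\alpha,\rho,M$, with the following properties.*

*i) Let $0<\tau\le1$ and $T=K\tau$. For any critics $f_0,\dots,f_{K-1}\in\mathcal A(\rho,M)$, the iterates (6) satisfy*

$$\|G_K-\bar G_T\|_\Theta\le Ce^{CT}\Big(\tau+\tau\sum_{\ell<K}\epsilon_\ell\Big)^{c}. \tag{7}$$

*The same bound plus $Ce^{-T/\alpha}$ holds for $\|G_K-\Phi_1\|_\Theta$ and for $W_\infty((G_K)_\#\nu,p)$.*

*ii) Let $\mathcal F\subset\mathcal A(\rho,M)$ contain the ideal critics up to additive constants. Then $\bar G_t$ is the only absolutely continuous solution of*

$$\partial_tG_t=L_{G_t}f_t,\qquad f_t\in\arg\max_{f\in\mathcal F}\mathcal E_{G_t}(f),\qquad G_0=\mathrm{id}.$$

*In particular, the generated law is exactly $e^{-t/\alpha}\nu+(1-e^{-t/\alpha})p$.*

The theorem requires no convexity of the class and no relation between consecutive critics. The architecture may even change from step to step.

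**Why the penalty gives stability.** The objective is strongly concave in $L_Gf$, which is the generator's velocity. Suppose the generator is at distance $y$ from the ideal path. Strong concavity alone bounds the velocity error by $\sqrt y$. That is too weak, since $y'=\sqrt y$ leaves zero in finite time. However, the leading perturbation of the objective contains only one more derivative of the critic than the penalty controls. For analytic functions, one derivative costs only a logarithm.

**Lemma 5.** *Let $f\in\mathcal A(\rho,M)$, $0<y\le1$ and $\epsilon\ge0$. If $\|G-\bar G_t\|_\Theta\le y$ and $\mathcal E_G(f)\ge\mathcal E_G(f_t^*)-\epsilon$, then*

$$\|L_Gf-\partial_t\bar G_t\|_\Theta\le C\sqrt\epsilon+Cy\Big(1+e^{-t/\alpha}\log\frac1y\Big).$$

**Rich classes.** Standard networks are rich once their size and weight bounds pass thresholds that depend on the target.

**Proposition 6.**

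*i) For every sufficiently large $W$ there is $B$ such that the networks*

$$x\mapsto\int\tanh(W\omega\cdot x-b)\,\mu(d\omega,db),\qquad \omega\in\mathbb S,\quad\|\mu\|_{TV}\le B,$$

*contain the ideal critics up to additive constants. Those with $n$ neurons form a $(C/n)$-rich class.*

*ii) Let $\kappa$ be sufficiently small and $B$ sufficiently large. For every $\epsilon>0$, the functions $g*P_\kappa$ form an $\epsilon$-rich class when $g$ ranges over a large enough ReLU architecture with output clipped to $[-B,B]$.*

*In each case the classes lie in one set $\mathcal A(\rho,M)$, independent of network size.*

## 5 Convergence of Descent-Ascent with a Learned Kernel

As in MMD GAN [21], let the critic be $f_w=g\circ\phi_u$, with $w=(g,u)$. Here $g$ lies in the ball $\mathcal B$ of radius $B$ in the RKHS of the rational quadratic kernel $P_\kappa(x-y)$. The feature map $\phi_u$ is an invertible residual network [7] of any fixed depth and width, with blocks

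$$x\mapsto x+V\tanh(W\tanh x+b),\qquad \|V\|_{op}\le\tfrac12,\quad\|W\|_{op}\le1,\quad |b|_\infty\le1 .$$

Let $\mathcal K$ be this convex set of parameters $u$, and let $\mathcal W=\mathcal B\times\mathcal K$.

**Lemma 7.** *If $\kappa$ is sufficiently small and $B$ sufficiently large, then:*

*i) $f_w$ is linear in $g$, and all $f_w$ with $w\in\mathcal W$ lie in one set $\mathcal A(\rho,M)$;*

*ii) the first two derivatives of $w\mapsto(f_w(x),\nabla f_w(x))$ are bounded on $\mathcal W$, uniformly in $x$;*

*iii) for every $u\in\mathcal K$, the class $\{f_{(g,u)}:g\in\mathcal B\}$ is $0$-rich.*

We now use the finite network (2). Let $\hat p_\ell$ and $\hat\nu_\ell$ be the empirical measures of the data and noise batches at step $\ell$. Set

$$\hat L_\ell f=\nabla_\theta\!\int f\circ G_\theta\,d\hat\nu_\ell\,\Big|_{\theta=\theta_\ell},\qquad 
\hat{\mathcal E}_\ell(w)=\int f_w\,d\hat p_\ell-\int f_w\circ G_{\theta_\ell}\,d\hat\nu_\ell-\frac\alpha2|\hat L_\ell f_w|^2 .$$

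Starting from $\theta_0=0$ and any $w_0\in\mathcal W$, update both players simultaneously:

$$w_{\ell+1}=\Pi_{\mathcal W}\big(w_\ell+\gamma\nabla\hat{\mathcal E}_\ell(w_\ell)\big),\qquad \theta_{\ell+1}=\theta_\ell+\tau\hat L_\ell f_{w_\ell}. \tag{8}$$

This is a simultaneous version of the learned-kernel algorithm of [25], with projected gradient steps in place of RMSProp. As in that algorithm, there is no ridge term.

**Theorem 8 (Global Convergence with a Learned Kernel).** *Consider the critic above, or any other family on a product of bounded closed convex subsets of Hilbert spaces that has the three properties of Lemma 7. Fix $0<\gamma\le\gamma_0$, where $\gamma_0$ depends only on this family and on $\alpha$. Let $0<\tau\le1$, $T=K\tau$, and*

$$\eta=\|\Gamma_N-\Gamma\|_\infty+\max_{\ell<K}\big(W_1(\hat p_\ell,p)+W_1(\hat\nu_\ell,\nu)\big).$$

*Then, with $C,c>0$ independent of $w_0,N,K,\tau$ and the batches,*

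$$W_\infty\big((G_{\theta_K})_\#\nu,p\big)\le\|G_{\theta_K}-\Phi_1\|_\infty\le Ce^{-T/\alpha}+Ce^{CT}(\tau+\eta)^c .$$

*In particular, for $\varepsilon\le1/2$, accuracy $\varepsilon$ is reached with probability at least $1-\varepsilon$ using at most $\varepsilon^{-C'}$ steps, generator neurons and i.i.d. samples.*

The features $\phi_u$ are free to move across all of $\mathcal K$. Two runs with different critics, initializations and samples end at the same function of the noise, up to the stated error.

## 6 The Penalty and the Analytic Bound Are Both Needed

By Theorem 4, enlarging a rich class within some $\mathcal A(\rho,M)$ does not change the limit. Without the penalty, one extra function can destroy convergence.

**Proposition 9 (Collapse for $\alpha=0$).** *Let $d\ge2$. There are a positive analytic target $p$ and a sum $g$ of two Gaussian functions with the following property. Let $\mathcal F\subset\mathcal A(\rho,M)$ be any nonempty class. Take $B$ sufficiently large, and then $\tau$ sufficiently small. Run (6) with $\alpha=0$ and with critics within $1$ of the supremum over $\mathcal F+[-B,B]g$. Then the generated law is eventually supported in $\{|x|\le1/2\}$, and its variance tends to zero.*

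**Proposition 10.** *Let $p\ne\nu$ and let $k\ge3$ be an integer. There are $t_0,c>0$ and, for all large $\Lambda$, smooth critics with $\|f_t-f_t^*\|_{C^k}\le1$ such that the following holds. Along $\partial_tG_t=L_{G_t}f_t$, $G_0=\mathrm{id}$, the deficit is at most $e^{-c\Lambda}$ on $[0,t_0]$, but*

$$\|G_{t_0}-\bar G_{t_0}\|_\Theta\ge c\Lambda^{-s-k-2}.$$

Letting $\tau\to0$ shows that (7) fails, for every positive exponent, if $\mathcal A(\rho,M)$ is replaced by a large ball of $C^k$.

## 7 Related Work

**Convergence of GANs.** Penalties on parameter gradients were used for local stability in [22, 27], and local rates for kernel critics appear in [6]. Global guarantees are known for realizable one-layer generators with quadratic critics [19], for linear critics [3], and for a structured hierarchical model [1]. The work [28] concerns the loss landscape with random features. The analyses [14, 34] treat the critic through a fixed kernel, and [11] passes to mixed strategies. We know of no earlier global convergence theorem that allows nonconvex critic classes, gradient steps on a single network generator, and a nonparametric family of targets.

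**Gradient flows.** Sobolev descent [26] is the particle analogue of (1). Its recent convergence rates assume a source condition along the trajectory [33]. Preconditioned minimum MMD estimation converges under gradient-dominance and projection-residual conditions [18]. For Sobolev kernels smoother than the Coulomb kernel, [9] proves local convergence of the Wasserstein flow. The exponential mixture path is known as the gradient flow of the MMD in its own geometry [15]. The map learned by a GAN was identified in [20] for a $W_2$ critic under idealized generator updates.

**Techniques.** Realizing a segment of densities by diffeomorphisms is Moser's idea [24]. Treating the volume constraint as a submersion on Sobolev maps, and gaining regularity from symmetry, goes back to Ebin and Marsden [12]. A related use of analytic differential equations in a Banach space appears in [30]. Log-Lipschitz stability is familiar from Yudovich's theory [35].

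## 8 Conclusion

Under the parametric penalty, the choice among rich analytic critics affects the accuracy of training, while the target and the generator's tangent kernel determine its outcome. This gives global convergence for neural critics and learned kernels. Our results do not cover generators that learn their own features, random initial generators, or rough targets without added noise. They also require training with inexact critics to stop at a time of order $\log(1/\varepsilon)$. Finally, Theorem 8 shows that learning the kernel preserves convergence, but not that it improves the rate.

## Appendix: Proofs

We use four standard facts.

- **(F1)** For smooth $F$, $\|F\circ G\|_{H^s}\le C(1+\|G\|_{H^s})$. Here $C$ depends only on a bound for $\|G\|_\infty$ and on finitely many derivatives of $F$ on a corresponding ball [32, §3.1].
- **(F2)** For $s>d/2+1$, both $H^s(\mathbb S)$ and $H^{s-1}(\mathbb S)$ are Banach algebras. Composition with a $C^1$ diffeomorphism of class $H^s$ is an isomorphism of each [12, 17].
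- **(F3)** Call a family of functions on $\mathbb S$ *uniformly analytic* if its members extend, with a common bound, to a common complex neighborhood. This is equivalent to a common estimate $\|h_j\|_{L^2}\le Ce^{-cj}$ [29].
- **(F4)** Solutions of an analytic differential equation in a Banach space are jointly analytic in time and initial value [10, Ch. X].

The definition of $\Theta$ and (3) give

$$\langle\Gamma[V],h\rangle_\Theta=\int V\cdot h\,d\nu,\qquad \|\Gamma[V]\|_\Theta\asymp\|V\|_{H^{-s}}\le C\|V\|_{L^1}. \tag{9}$$

By Cauchy's estimates, the derivatives of each positive order are uniformly bounded on $\mathbb R^{d+1}$ for $f\in\mathcal A(\rho,M)$. For such $f$, therefore,

$$\|L_Gf\|_\Theta\le C,\qquad\|L_Gf-L_{G'}f\|_\Theta\le C\|G-G'\|_\infty\le C\|G-G'\|_\Theta. \tag{10}$$

### A.1 Preliminaries

**Proof of Proposition 1.** For $a,a'\in[-1,1]$, put $m=1+(a+a')/2$ and $\delta=|a-a'|$. Direct integration gives

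$$\frac12\int_{-1}^1(a+b)_+(a'+b)_+\,db=\frac16\Big(m^3-\frac34m\delta^2+\frac14\delta^3\Big).$$

Take $a=\omega\cdot z$ and $a'=\omega\cdot z'$, and average over $\omega$. As in [2], we obtain

$$\Gamma(z,z')=\frac16+\frac{z\cdot z'}{2(d+1)}+c_d|z-z'|^3,\qquad c_d>0 .$$

The eigenvalue of $|z-z'|^3$ in degree $j$ is a fixed positive multiple of the ratio of rising factorials $(-3/2)_j/(d+3/2)_j$ [5]. For $j\ge2$ this is positive and comparable to $j^{-d-3}$. For $j=0,1$ we have $\lambda_j>0$, because almost every feature $(\omega\cdot z+b)_+$ has positive inner product with $1$ and with $\omega\cdot z$. ∎

**Proof of Proposition 2.** i) Each affine map and each activation multiplies the Euclidean norm of the imaginary part by at most $B$. Each also has Jacobian of norm at most $B$. Induction over the layers proves the claim.

ii) The density $P_\kappa(x)$ is proportional to $(\kappa^2+x\cdot x)^{-(d+2)/2}$. It is holomorphic for $|\mathrm{Im}\,x|<\kappa$, and $\int|\nabla P_\kappa(x+iy)|\,dx\le C_\kappa$ for $|y|\le\kappa/2$. ∎

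### A.2 The Ideal Flow

**Proof of Theorem 3.** Differential operators applied to functions on $\mathbb S$ are intrinsic.

*Step 1: an analytic constraint.* Let $\mathcal U\subset\Theta$ be the open set of nowhere vanishing $G$ for which $\hat G=G/|G|$ is an orientation-preserving $C^1$ diffeomorphism. Its Jacobian $J(\hat G)$ is a polynomial in $z$, $\hat G$ and the first derivatives of $\hat G$. Define

$$\mathcal C(r,G)=\big(|G|^2-1,\ p_r(\hat G)J(\hat G)-1\big)\in H^s\times H_0^{s-1}.$$

The subscript $0$ denotes mean zero, which holds by change of variables. We give these spaces rotation-invariant Hilbert norms.

The map $\mathcal C$ is analytic on $\mathbb R\times\mathcal U$. By (F2), it suffices to check this for $G\mapsto F\circ G$, where $F$ is analytic near $G(\mathbb S)$. Extend $F$ holomorphically. For small complex $h\in H^s$, the map $h\mapsto F(G+h)$ is bounded in $H^s$ by (F1), applied after a cutoff. Its point evaluations are holomorphic in $h$. A locally bounded map that is holomorphic against a separating family of functionals is holomorphic.

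*Step 2: the differential equation.* Suppose $r\in[0,1]$ and $\mathcal C(r,G)=0$. Then $G$ is a diffeomorphism of $\mathbb S$ with $G_\#\nu=p_r$. By (F2), every $h\in\Theta$ can be written as $h=(a(x)x+v(x))\circ G$, with $a\in H^s$ scalar and $v\in H^s$ tangent. We have

$$d_G\mathcal C\,h=\Big(2a\circ G,\ \frac{\mathrm{div}(p_rv)}{p_r}\circ G\Big),\qquad \partial_r\mathcal C=\Big(0,\ \frac{p-1}{p_r}\circ G\Big). \tag{11}$$

The operator $d_G\mathcal C$ is onto. Indeed, for $b\in H_0^{s-1}$, the function $p_r\,(b\circ G^{-1})$ has mean zero. The field $v=p_r^{-1}\nabla\Delta^{-1}[p_r\,(b\circ G^{-1})]$ lies in $H^s$ and gives the second component $b$.

On the open set where $d_G\mathcal C$ is onto, define the analytic vector field

$$X(r,G)=-(d_G\mathcal C)^*\big(d_G\mathcal C\,(d_G\mathcal C)^*\big)^{-1}\partial_r\mathcal C .$$

It is the solution of $d_G\mathcal C\,h=-\partial_r\mathcal C$ of least norm. Let $\Phi_r$ be the maximal solution of $\partial_r\Phi_r=X(r,\Phi_r)$ with $\Phi_0=\mathrm{id}$. Then $\mathcal C(r,\Phi_r)=0$.

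*Step 3: global existence.* The fields $v_r=p_r^{-1}\nabla\Delta^{-1}(1-p)$ are smooth, uniformly in $r\in[0,1]$. By (11), $v_r\circ\Phi_r$ solves the same linear equation as $X$. Extend $v_r$ smoothly to $\mathbb R^{d+1}$. Since $\|\Phi_r\|_\infty=1$, (F1) gives

$$\|\partial_r\Phi_r\|_\Theta\le\|v_r\circ\Phi_r\|_\Theta\le C(1+\|\Phi_r\|_\Theta).$$

Suppose the solution ends at some $r_*\le1$. By Gronwall's inequality it is Lipschitz in $r$, so it has a limit $\Phi_{r_*}$ in $\Theta\subset C^1$. This limit maps $\mathbb S$ to itself, has degree one, and has Jacobian $1/p_{r_*}(\Phi_{r_*})>0$. It is therefore a covering with one sheet, that is, a diffeomorphism. Step 2 then continues the solution, a contradiction. So the solution exists on an open interval containing $[0,1]$.

*Step 4: analyticity.* For $Q\in SO(d+1)$, right composition with $Q$ is an isometry of all the spaces above, and $\mathcal C(r,G\circ Q)=\mathcal C(r,G)\circ Q$. Hence $\Phi_r\circ Q$ is the solution with initial value $Q$. By (F4), the map $(r,Q)\mapsto\Phi_r\circ Q\in\Theta$ is analytic. Evaluate it at a fixed $e\in\mathbb S$, and use local analytic sections of $Q\mapsto Qe$. This shows that $\Phi_r(z)$ is jointly analytic. So is $\Phi_r^{-1}(x)$, by the inverse function theorem.

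*Step 5: the critic.* By (3) and (F3), the fields

$$Y_r=\big(\Gamma^{-1}[\partial_r\Phi_r]\big)\circ\Phi_r^{-1}$$

are uniformly analytic. Let $Y_r^{\tan}$ be the tangential part of $Y_r$. The functions $a_r=\Delta^{-1}\mathrm{div}\,Y_r^{\tan}$ and $b_r(x)=Y_r(x)\cdot x$ are also uniformly analytic.

Set $v=p_r^{-1}(Y_r^{\tan}-\nabla a_r)$. Then $\mathrm{div}(p_rv)=0$, so $v\circ\Phi_r\in\ker d_G\mathcal C$. This kernel is orthogonal to $X$, so

$$0=\langle\partial_r\Phi_r,v\circ\Phi_r\rangle_\Theta=\int Y_r\cdot v\,p_r\,d\nu=\int|Y_r^{\tan}-\nabla a_r|^2\,d\nu .$$

Thus $Y_r=\nabla a_r+b_rx$.

Let $A_r$ and $B_r$ be the harmonic extensions of $a_r$ and $a_r+b_r/2$. By (F3), they are harmonic and uniformly bounded on a ball of radius greater than one. Hence they are holomorphic and uniformly bounded on a complex neighborhood of the closed unit ball. Define

$$\pi(x)=\frac{2x}{1+x\cdot x},\qquad \varphi_r(x)=e^{1-x\cdot x}\big[A_r(\pi(x))+(x\cdot x-1)B_r(\pi(x))\big].$$

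The map $\pi$ sends $\mathbb R^{d+1}$ into the closed unit ball, and its derivative is bounded on $|\mathrm{Im}\,x|\le1/2$. This gives (4) for small $\rho_0$. On $\mathbb S$, the map $\pi$ is the identity and has zero radial derivative. There $\varphi_r=a_r$, and the radial derivative of $\varphi_r$ is $-2a_r+2(a_r+b_r/2)=b_r$. So the Euclidean gradient of $\varphi_r$ equals $Y_r$ on $\mathbb S$, and $L_{\Phi_r}\varphi_r=\partial_r\Phi_r$. ∎

### A.3 Independence of the Critic

Replacing $(f,t,\tau,\epsilon)$ by $(\alpha f,t/\alpha,\tau/\alpha,\alpha\epsilon)$, we may take $\alpha=1$ in the next two proofs.

**Proof of Lemma 5.** Write $\bar G=\bar G_t$, $f^*=f_t^*$ and $\bar h=\partial_t\bar G_t$. Set

$$\delta=G-\bar G,\qquad\psi=f-f^*,\qquad U=\nabla\psi\circ\bar G,\qquad b=\|L_{\bar G}\psi\|_\Theta\asymp\|U\|_{H^{-s}} .$$

Expanding the objective and using (5) gives

$$\begin{aligned}\mathcal E_G(f)-\mathcal E_G(f^*)={}&-\tfrac12\|L_G\psi\|_\Theta^2-\int\big[\psi(G)-\psi(\bar G)\big]d\nu\\&-\int\big[\nabla\psi(G)-\nabla\psi(\bar G)\big]\cdot\bar h\,d\nu-\langle L_G\psi,L_Gf^*-\bar h\rangle_\Theta .\end{aligned}$$

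Put $E=\|\delta\|_\Theta(b+\|\delta\|_\Theta)$. By (10), the first term is $-b^2/2+O(E)$ and the last is $O(E)$. By Taylor's formula and (9), the second term is $-\int U\cdot\delta\,d\nu+O(\|\delta\|_\Theta^2)=O(E)$. The third term is $-\int\delta\cdot\nabla^2\psi(\bar G)\bar h\,d\nu+O(E)$.

Each $\bar G_t$ is a diffeomorphism of $\mathbb S$. Therefore $\bar h=d\bar G[Z_t]$ for a tangent field $Z_t$, and the fields $e^tZ_t$ are bounded in $C^\infty$. The chain rule gives $\nabla^2\psi(\bar G)\bar h=\partial_{Z_t}U$. Consequently

$$\mathcal E_G(f)-\mathcal E_G(f^*)=-\frac{b^2}2-\int\delta\cdot\partial_{Z_t}U\,d\nu+O(E). \tag{12}$$

So far we have used only bounds on the first three derivatives of $\psi$. By (9), the integral in (12) has absolute value at most $Cye^{-t}\|U\|_{H^{1-s}}$.

By Theorem 3 and the bound $f\in\mathcal A(\rho,M)$, the possible functions $U$ form a uniformly analytic family. Split the expansion of $U$ at degree $\Lambda\ge1$, and apply (F3) to the tail:

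$$\|U\|_{H^{1-s}}\le C\Lambda b+Ce^{-c\Lambda}.$$

Choose $\Lambda=1+c^{-1}\log(1/y)$, and put $\omega=y(1+e^{-t}\log(1/y))\ge y$. The hypothesis and (12) give

$$b^2\le2\epsilon+C\omega(b+y).$$

Hence $b\le C\sqrt\epsilon+C\omega$. Finally, $\|L_Gf-\bar h\|_\Theta\le b+Cy$ by (10). ∎

**Proof of Theorem 4.** i) Put $a_\ell=\|G_\ell-\bar G_{\ell\tau}\|_\Theta$. By (10), we always have $a_K\le CT$. We may therefore assume that $\tau$ is smaller than any fixed constant.

Since $\|\partial_t^2\bar G_t\|_\Theta\le Ce^{-t}$, the Euler truncation errors along $\bar G$ sum to at most $C\tau$. Fix a large constant $C_1$, assume $C_1\tau\le1/2$, and define

$$y_0=C_1\Big(\tau+\tau\sum_{\ell<K}\sqrt{\epsilon_\ell}\Big),\qquad y_{\ell+1}=y_\ell+C_1\tau y_\ell\Big(1+e^{-\ell\tau}\log\frac1{y_\ell}\Big),$$

for as long as $y_\ell\le1$. If $a_j\le y_j\le1$ for all $j\le\ell$, summing Lemma 5 over these steps gives $a_{\ell+1}\le y_{\ell+1}$.

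The numbers $z_\ell=\log(1/y_\ell)$ satisfy

$$z_{\ell+1}\ge(1-C_1\tau e^{-\ell\tau})z_\ell-C_1\tau .$$

Since $\sum_\ell\tau e^{-\ell\tau}\le2$, the product of the factors in parentheses is at least $c_1=e^{-4C_1}$. Thus $y_\ell\le e^{C_1T}y_0^{c_1}$ for as long as the recursion runs.

If $e^{C_1T}y_0^{c_1}\le1$, the recursion runs up to $K$ and bounds $a_K$. Otherwise we use $a_K\le CT$. In both cases $a_K\le Ce^{CT}y_0^{c_1}$. By Cauchy–Schwarz,

$$y_0\le C(1+T)\Big(\tau+\tau\sum_{\ell<K}\epsilon_\ell\Big)^{1/2},$$

which proves (7). The remaining claims follow from $\|\bar G_T-\Phi_1\|_\Theta\le Ce^{-T}$ and the coupling $(G_K,\Phi_1)_\#\nu$.

ii) By (5), $\bar G_t$ is a solution. Any solution has zero deficit. By Lemma 5, $a(t)=\|G_t-\bar G_t\|_\Theta$ satisfies $a'\le Ca\log(e/a)$ almost everywhere while $a\le1$. Since $a(0)=0$, Osgood's lemma gives $a\equiv0$. ∎

**Proof of Proposition 6.** Let $f^*$ be any ideal critic. Shifting the contour and using (4) gives, uniformly in $t$,

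$$|\widehat{f^*}(\xi)|+|\nabla\widehat{f^*}(\xi)|\le Ce^{-\rho_0|\xi|/2}. \tag{13}$$

i) Fourier inversion in polar coordinates gives

$$f^*(x)=c_d\int_{\mathbb S}F_\omega(\omega\cdot x)\,\nu(d\omega),\qquad F_\omega(v)=\int_0^\infty\widehat{f^*}(r\omega)\,r^de^{irv}\,dr .$$

For $W>\pi/\rho_0$, set

$$m_\omega(b)=\frac i\pi\int_0^\infty\sinh\Big(\frac{\pi r}{2W}\Big)\widehat{f^*}(r\omega)\,r^de^{irb/W}\,dr .$$

By (13), the amplitude in this integral, extended by zero to $r<0$, is bounded in $H^1(\mathbb R)$. Hence $m_\omega$ is bounded in $L^1(\mathbb R)$.

The Fourier transform of $\tanh'$ is $\pi r/\sinh(\pi r/2)$. It follows that $\int\tanh(Wv-b)\,m_\omega(b)\,db$ has the same derivative in $v$ as $F_\omega$. Integrating over $\omega$ and taking real parts gives the representation.

Following [4], sample $n$ neurons independently from the normalized total variation of $\mu$. This gives a network $f_n$ in the class, with mean $f^*$ up to a constant. For every $G$,

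$$\mathbb E\,\mathcal E_G(f_n)=\mathcal E_G(f^*)-\frac\alpha2\,\mathbb E\|L_G(f_n-f^*)\|_\Theta^2\ge\mathcal E_G(f^*)-\frac Cn .$$

All these networks lie in $\mathcal A(1/W,CBW)$.

ii) For $\kappa<\rho_0/2$, define $g^*$ by $\widehat{g^*}=e^{\kappa|\xi|}\widehat{f^*}$, so that $f^*=g^**P_\kappa$. By (13), the functions $g^*$, $\nabla g^*$ and $|x|g^*$ are bounded uniformly in $t$. So each $g^*$ is uniformly approximated on $\mathbb R^{d+1}$, to any given accuracy, by a compactly supported piecewise linear function on one fixed finite triangulation. These functions are realized by a single ReLU architecture, and clipping does not change them when $B$ is large. Finally, for $|g|\le B$,

$$|\mathcal E_G(g*P_\kappa)-\mathcal E_G(f^*)|\le C\|g-g^*\|_\infty$$

uniformly in $G$. The analytic bound is Proposition 2 ii). ∎

### A.4 Descent-Ascent with a Learned Kernel

**Proof of Lemma 7.** The squared RKHS norm is proportional to $\int e^{\kappa|\xi|}|\hat g|^2\,d\xi$. By Cauchy–Schwarz, $\mathcal B\subset\mathcal A(\kappa/4,C_\kappa B)$.

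On a sufficiently thin closed strip, each residual branch $R(x)=V\tanh(W\tanh x+b)$ is bounded, holomorphic and $\frac23$-Lipschitz, uniformly in its parameters. Since $R$ is real on real points, $|\mathrm{Im}\,R(x)|\le\frac23|\mathrm{Im}\,x|$. This proves i).

All derivatives of $\phi_u(x)-x$ in $(x,u)$ are bounded. So are all derivatives of the RKHS-valued map $x\mapsto P_\kappa(x-\cdot)$. This proves ii).

Let $y$ lie in a strip one third as wide. Then $x\mapsto y-R(x)$ is a contraction of the original strip into itself. Each block therefore has a holomorphic inverse, with bounded displacement and with $|\mathrm{Im}\,x|\le3|\mathrm{Im}\,y|$. By (4), the functions $f_t^*\circ\phi_u^{-1}$ are holomorphic with uniform Gaussian decay on a strip of half-width $\rho_1$, independent of $t$ and $u$. Their Fourier transforms are bounded by $Ce^{-\rho_1|\xi|/2}$. They belong to $\mathcal B$ when $\kappa\le\rho_1/2$ and $B$ is large. This proves iii). ∎

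**Proof of Theorem 8.** Write $f_\ell=f_{w_\ell}$ and $\hat G_\ell=G_{\theta_\ell}$. Then

$$\hat G_{\ell+1}=\hat G_\ell+\tau\int\Gamma_N(\cdot,z)\,\nabla f_\ell(\hat G_\ell(z))\,\hat\nu_\ell(dz).$$

Since $0\le\Gamma_N\le4$, we have $\|\hat G_K\|_\infty\le1+CT$. We may therefore assume $\tau+\eta\le1$.

*Step 1: comparison with infinite width.* Let $G_\ell$ solve (6) with these same critics. By (10), $G_\ell$ is $C(1+T)$-Lipschitz. The kernel $\Gamma$ is Lipschitz as well. Replace $\Gamma_N$, $\hat G_\ell$ and $\hat\nu_\ell$, in that order, by $\Gamma$, $G_\ell$ and $\nu$. This gives

$$\|\hat G_{\ell+1}-G_{\ell+1}\|_\infty\le(1+C\tau)\|\hat G_\ell-G_\ell\|_\infty+C\tau(1+T)\eta .$$

The same replacements apply to the penalty, because

$$|\hat L_\ell f|^2=\iint\Gamma_N(z,z')\,\nabla f(\hat G_\ell(z))\cdot\nabla f(\hat G_\ell(z'))\,\hat\nu_\ell(dz)\,\hat\nu_\ell(dz').$$

With $\eta'=Ce^{CT}\eta$, we obtain throughout the run

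$$\|\hat G_\ell-G_\ell\|_\infty\le\eta',\qquad \sup_{w\in\mathcal W}|\hat{\mathcal E}_\ell(w)-\mathcal E_{G_\ell}(f_w)|\le\eta'. \tag{14}$$

*Step 2: the critic's steps are small on average.* By Lemma 7 and the formula for the penalty, $\nabla\hat{\mathcal E}_\ell$ is bounded and Lipschitz on $\mathcal W$. The constants do not depend on $\ell$, $N$ or the batches. Let $1/\gamma_0$ bound the Lipschitz constant, and put $D_\ell=\|w_{\ell+1}-w_\ell\|$. The usual inequality for projected gradient ascent gives

$$\hat{\mathcal E}_\ell(w_{\ell+1})\ge\hat{\mathcal E}_\ell(w_\ell)+\frac{D_\ell^2}{2\gamma}.$$

By (10), we also have $|\mathcal E_{G_{\ell+1}}(f_w)-\mathcal E_{G_\ell}(f_w)|\le C\tau$ and $|\mathcal E_{G_\ell}(f_w)|\le C(1+T)$. Together with (14), this yields

$$\frac{D_\ell^2}{2\gamma}\le\mathcal E_{G_{\ell+1}}(f_{\ell+1})-\mathcal E_{G_\ell}(f_\ell)+C\tau+2\eta' .$$

Summing over $\ell$ gives $\tau\sum_{\ell<K}D_\ell^2\le Ce^{CT}(\tau+\eta)$.

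*Step 3: a small step implies a small deficit.* The projection acts separately on $g$ and $u$. Write $v=\nabla_g\hat{\mathcal E}_\ell(w_\ell)$. For every $g\in\mathcal B$, the projection inequality gives $\langle v,g-g_{\ell+1}\rangle\le D_\ell\,\mathrm{diam}(\mathcal B)/\gamma$. The objective is concave in $g$, so

$$\hat{\mathcal E}_\ell(g,u_\ell)-\hat{\mathcal E}_\ell(g_\ell,u_\ell)\le\langle v,g-g_\ell\rangle\le CD_\ell .$$

By (14) and Lemma 7 iii), $\epsilon_\ell\le CD_\ell+2\eta'$. Step 2 and Cauchy–Schwarz now give

$$\tau\sum_{\ell<K}\epsilon_\ell\le Ce^{CT}(\tau+\eta)^{1/2}.$$

Theorem 4 and (14) prove the stated estimate.

*Step 4: complexity.* It suffices to take $T$ within one step of $\alpha\log(2C/\varepsilon)$, with $\tau$ and $\eta$ bounded by a fixed power of $\varepsilon$. Then $K$ is polynomial in $1/\varepsilon$.

Hoeffding's inequality on a net of $\mathbb S\times\mathbb S$ gives $\|\Gamma_N-\Gamma\|_\infty\le C\sqrt{\log(N/\varepsilon)/N}$ with probability at least $1-\varepsilon/2$. For batches of size $n$, combine [13] with McDiarmid's inequality and a union bound. With probability at least $1-\varepsilon/2$, all the $W_1$ errors are at most $Cn^{-1/(d+2)}+C\sqrt{\log(K/\varepsilon)/n}$. So polynomial $N$ and $n$ suffice. ∎

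### A.5 Necessity of the Hypotheses

**Proof of Proposition 9.** Fix $e\in\mathbb S$, and let

$$g=g_0+g_1,\qquad g_0(x)=e^{-|x|^2},\qquad g_1(x)=4\exp\big(-|x-e|^2/\varrho^2\big).$$

Let $p$ be a von Mises–Fisher law so concentrated at $e$ that $\int g_1\,dp\ge3$. We take $\varrho$ small, then $B$ large, then $\tau'=B\tau$ small.

Whenever $\int g_1\circ G_\ell\,d\nu\le1$, we have $\int g\,dp-\int g\circ G_\ell\,d\nu\ge1$. Near-optimality then forces the coefficient of $g$ to be at least $B-1$. Thus $f_\ell=B(g+e_\ell)$, where the first two derivatives of $e_\ell$ are $O_\varrho(1/B)$.

*Entering a trap.* Choose $\eta>0$ so that $\|h\|_\Theta\le\eta$ implies $\|h\|_\infty\le1/100$. The flow $\partial_tG=L_Gg_0$ from the identity is $G_t=R_t\,\mathrm{id}$, where $R'=-2\lambda_1Re^{-R^2}$. Fix $t_1$ with $\|R_{t_1}\mathrm{id}\|_\Theta\le\eta/2$.

In a fixed $\Theta$-neighborhood of this path on $[0,t_1]$, we have $|G(z)-G(z')|\ge c|z-z'|$. Hence $\nu(|G-e|\le a)\le Ca^d$ for all $a>0$. Using (9), we get

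$$\int g_1\circ G\,d\nu\le C\varrho^d,\qquad\|L_Gg_1\|_\Theta\le C\varrho^{d-1}.$$

In this neighborhood, (6) is therefore an Euler scheme of step $\tau'$ for the flow of $g_0$, with an arbitrarily small perturbation of the velocity. By induction and Gronwall's inequality, the iterates stay in the neighborhood until they reach $\|G_\ell\|_\Theta\le\eta$.

*Staying in the trap.* Write $G=m+G^\circ$, where $m=\int G\,d\nu$. We show that the set

$$\{|m|\le1/4,\ \|G^\circ\|_\Theta\le\eta\}$$

is invariant. Its elements take values in the ball of radius $1/2$. On that ball $g_1\le1$, and the gradient and Hessian of $F=g+e_\ell$ are arbitrarily close to those of $g_0$. In particular, $-3I\preceq\nabla^2F\preceq-\frac12I$ there. Since $\Gamma$ preserves constants and mean-zero functions, (9) gives

$$\begin{aligned}\|G_{\ell+1}^\circ\|_\Theta^2&\le\|G_\ell^\circ\|_\Theta^2+2\tau'\!\int G_\ell^\circ\cdot\big(\nabla F(G_\ell)-\nabla F(m_\ell)\big)d\nu+C\tau'^2\|G_\ell^\circ\|_{L^2}^2\\&\le\|G_\ell^\circ\|_\Theta^2-\frac{\tau'}2\|G_\ell^\circ\|_{L^2}^2 .\end{aligned}$$

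Also, $\int\nabla F(G_\ell)\,d\nu$ is within $1/4$ of $-2m_\ell e^{-|m_\ell|^2}$. Hence

$$|m_{\ell+1}|\le(1-\tau'\lambda_0)|m_\ell|+\tau'\lambda_0/4\le1/4 .$$

So the set is invariant, and $\sum_\ell\|G_\ell^\circ\|_{L^2}^2<\infty$. ∎

**Proof of Proposition 10.** Take $\alpha=1$, and let $Z_t$ be as in (12). Since $p\ne\nu$, the field $Z_0$ is not identically zero. Choose $z_0$ and a smooth function $\vartheta$ with $\partial_{Z_0}\vartheta(z_0)=1$. Given a small $\eta>0$, choose $t_0>0$ and a nonzero smooth cutoff $\chi$ near $z_0$ such that $|\partial_{Z_t}\vartheta-1|\le\eta$ on its support for $t\le t_0$.

For $\zeta\in\mathbb C$, put

$$A_t(\zeta)=\chi\,\mathrm{Re}(\zeta e^{i\Lambda\vartheta})\,\bar G_t,\qquad \beta=\Lambda^{-s}\|\chi\|_{L^2}.$$

The stationary phase expansion of the pseudodifferential operator $(1-\Delta)^{-s/2}$ gives, as $\Lambda\to\infty$,

$$\Lambda^s\|a\,\mathrm{Re}(\zeta e^{i\Lambda\vartheta})\|_{H^{-s}}\to2^{-1/2}\big\|a|\nabla\vartheta|^{-s}\big\|_{L^2}.$$

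This holds uniformly for $|\zeta|=1$ and for $a$ in bounded sets of smooth amplitudes supported in $\mathrm{supp}\,\chi$. Hence, for large $\Lambda$ and with constants independent of $\eta$,

$$\|\Gamma[A_t(\zeta)]\|_\Theta\asymp\beta|\zeta|,\qquad \big\|\Gamma[\partial_{Z_t}A_t(\zeta)-\Lambda A_t(i\zeta)]\big\|_\Theta\le C\eta\Lambda\beta|\zeta|. \tag{15}$$

Let

$$\zeta_t=\Lambda^{-k-2}\exp\big(\eta\Lambda(\eta+i)(t-t_0)\big).$$

Take a smooth function $m$ supported near $1$, with $m(1)=0$ and $m'(1)=1$. Define $f_t=f_t^*+\psi_t$, where

$$\psi_t(x)=m(|x|)\,\big[\chi\,\mathrm{Re}(\dot\zeta_te^{i\Lambda\vartheta})\big]\big(\bar G_t^{-1}(x/|x|)\big).$$

Then $\|\psi_t\|_{C^k}=O_\eta(1/\Lambda)$ and $U=\nabla\psi_t\circ\bar G_t=A_t(\dot\zeta_t)$.

The deviation $\delta_t=G_t-\bar G_t$ satisfies $\dot\delta_t=\Gamma[A_t(\dot\zeta_t)]+O(\|\delta_t\|_\Theta)$. We also have $\frac d{dt}\Gamma[A_t(\zeta_t)]=\Gamma[A_t(\dot\zeta_t)]+O(\beta|\zeta_t|)$. Since $|\zeta_t|$ grows at the rate $\eta^2\Lambda$, Gronwall's inequality gives

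$$\|\delta_t-\Gamma[A_t(\zeta_t)]\|_\Theta\le C|\zeta_0|+\frac{C\beta|\zeta_t|}{\eta^2\Lambda}. \tag{16}$$

Insert (15) and (16) into (12), using $i\dot\zeta_t=\eta\Lambda(i\eta-1)\zeta_t$ and $b\le C\eta\Lambda\beta|\zeta_t|$. The leading term is $\eta\Lambda^2\|\Gamma[A_t(\zeta_t)]\|_\Theta^2$. As $\Lambda\to\infty$, we obtain

$$\mathcal E_{G_t}(f_t)-\mathcal E_{G_t}(f_t^*)\ge\eta\Lambda^2\beta^2|\zeta_t|^2\big(c-C\eta-o(1)\big)-C_\eta|\zeta_0| .$$

Fix $\eta$ so small that $C\eta<c/2$. For large $\Lambda$, the deficit is then at most $C_\eta|\zeta_0|\le e^{-\eta^2t_0\Lambda}$. On the other hand, (15) and (16) give $\|\delta_{t_0}\|_\Theta\ge c_\eta\Lambda^{-s-k-2}$. ∎
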